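\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cost}{cost}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\res}{R^{\star}}
\newcommand{\Atree}{A_{\mathrm{tree}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{Truthful-in-Expectation Mechanisms for Delivery\\ with Private Starting Positions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A company hires $k$ mobile agents of unit capacity to move $m$ packages through an undirected graph, using as little energy as possible. B\"artschi, Graf and Penna gave truthful mechanisms for the case in which an agent's energy per unit distance, its \emph{weight}, is private and its starting position is known. We ask what remains possible when the agents can also lie about \emph{where they are}.

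No payments then make their general polynomial-time algorithm truthful, and scaling up a fractional solution fails as well. Nevertheless, for agents who return home after the job, we give a randomized polynomial-time mechanism that is truthful in expectation for positions and weights together. It guarantees voluntary participation, and its expected energy is at most $4$ times the optimum for all $k\ge2$, all $m$ and all weights. For agents who do not return, we bound the expected energy by twice the combined cost of any two solutions that share at most a fixed number of agents. This gives ratio $4$ for constant $k$. Both mechanisms prescribe complete walks, which may include idle travel.
\end{abstract}

\section{Introduction}

A company that hands its deliveries to independent couriers needs two pieces of information about each of them: what a kilometer costs, and where the vehicle stands. B\"artschi, Graf and Penna~\cite{BGP} showed how to obtain the first by suitable payments. Their general polynomial-time mechanism relies on knowing the second, since it builds a list of candidate solutions from the starting positions and lets the bids choose among them.

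A courier's position, however, is hardly easier to check than its fuel bill. A courier may claim to be close in order to get on the list, or far away in order to bill a longer approach. Even a position that can be checked can be changed, by driving elsewhere before the bidding starts. We therefore ask whether there is a polynomial-time mechanism in which
\begin{enumerate}
\item no agent gains by misreporting its position, its energy rate, or both,
\item no honest agent makes a loss, and
\item the total energy is within an absolute constant factor of the optimum.
\end{enumerate}

\subparagraph{Our model.}
The network is a connected undirected graph $G=(V,E)$ with $n$ nodes and positive rational edge lengths. Package $j\in J=\{1,\dots,m\}$ must go from $s_j$ to $t_j\neq s_j$, and $\ell_j:=\dist(s_j,t_j)$. There are $k\ge2$ agents, each with room for one package. Agent $i$ has a position $p_i\in V$ and a rational weight $w_i>0$. Positions may coincide. If agent $i$ travels distance $d_i(\sigma)$ in a solution $\sigma$, then $\cost(\sigma)=\sum_i w_id_i(\sigma)$. As in~\cite{BGP}, the benchmark $\OPT$ is the least cost of any feasible solution, where handovers are allowed and nobody has to return home.

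\subparagraph{Mechanism design.}
The \emph{type} $(p_i,w_i)$ is private. From the reported types, a mechanism computes payments and an \emph{outcome}, which gives each hired agent an \emph{itinerary}: a walk with pick-up and drop-off instructions. Together the itineraries must deliver all packages. An itinerary may contain idle travel, and it may consist of a single node at which the agent has to show up. Agents must carry out their itineraries, but the mechanism does not see where they come from. For an itinerary of length $\lambda$ from $u$ to $v$, an agent with true position $p$ travels
\begin{align*}
&\dist(p,u)+\lambda+\dist(v,p) &&\text{in the \emph{round-trip model},}\\
&\dist(p,u)+\lambda &&\text{in the \emph{one-way model}.}
\end{align*}
We write $r$ for the number of legs that depend on $p$, so $r=2$ and $r=1$, respectively. The multi-package mechanisms of~\cite{BGP} send every agent home, as in the round-trip model. With public positions this return can simply be prescribed. With private positions it cannot, so it matters whether the agents need to get home anyway.

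\subparagraph{Our results.}
In Section~\ref{sec:limits} we show that private positions are a real restriction in both models. No payments make the algorithm $A^*$ of~\cite{BGP} truthful. Moreover, no truthful mechanism of bounded ratio can stretch the way to a distant single package by a fixed factor larger than one.

Sections~\ref{sec:lp}--\ref{sec:mech} answer our question for the round-trip model. We give a randomized polynomial-time mechanism that is truthful in expectation, never leaves an honest agent with a loss, and has expected energy at most $4\cdot\OPT$ (Theorem~\ref{thm:main}). It rests on a relaxation that counts the first and last leg of each tour once and everything else twice, and which can be rounded without loss for any agent. For comparison, $A^*$ is deterministic, needs public positions, and has ratio $4\cdot w_{\max}/w_{\min}$.

In Section~\ref{sec:oneway} we give a partial answer for the one-way model. For every fixed $h\ge1$ we obtain a polynomial-time mechanism with the same incentive properties. Its expected energy is at most $2(\cost(\sigma)+\cost(\sigma'))$ for any two solutions that share at most $h$ agents (Theorem~\ref{thm:oneway}). We do not obtain a constant ratio on all one-way instances.

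\subparagraph{Related work.}
Delivery with heterogeneous weights was introduced in~\cite{STACS} and its strategic version in~\cite{BGP}. Ratios independent of the weights have since been found in settings without incentives. Rathinam, Ravi, Bae and Sundar~\cite{RRBS}, extending~\cite{BR}, give a $2$-approximation for the multi-depot traveling salesman problem with monotone vehicle costs. Erlebach, Luo and Zhang~\cite{ELZ} adapt it to obtain a constant ratio for delivery. Our rounding algorithm uses the moats and the pruning of Goemans and Williamson~\cite{GW}. It takes from~\cite{BR,RRBS} the idea that the dual values of a more expensive vehicle serve as budgets for a cheaper one. Lemma~\ref{lem:mono} is in the spirit of the monotonicity of moats used for cost sharing in~\cite{GKLRS}.

Optimizing exactly over a fixed range and paying as in VCG is the standard route to truthfulness~\cite{NR}. Lavi and Swamy~\cite{LS} apply it to a scaled linear program, which they round by the decomposition of Carr and Vempala~\cite{CV}. Closest to our method is the facility location mechanism of Minooei and Swamy~\cite{MS}. They use a Lagrangian-multiplier-preserving algorithm to leave the private opening costs unscaled and scale only the public connection costs. We follow this idea, with the first and last legs in the role of opening costs. In our problem the scaled part is private too, and a position enters an agent's true cost through only $r$ legs, however many jobs the agent receives. We are not aware of earlier work on private positions in this delivery model.

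\section{Preliminaries}

\subparagraph{Mechanisms.}
The utility of an agent is its payment minus the energy it really spends.

\begin{definition}[Truthfulness, participation, approximation]
A mechanism is \emph{truthful in expectation} if, whatever the others report, each agent maximizes its expected utility by reporting its true type. It guarantees \emph{voluntary participation} if an honest agent has nonnegative utility for every result of the random choices. It has \emph{ratio $\alpha$} if its expected energy under honest reports is at most $\alpha\cdot\OPT$.
\end{definition}

Our mechanisms optimize over a set $\Pi$ of \emph{plans} that does not depend on the reports. A plan $\pi$ specifies a \emph{load} $L_i(\pi,p)\ge0$ for every agent $i$ and every node $p$. We need three properties.
\begin{itemize}
\item[(M1)] $L_i(\pi,p)\le L_i(\pi,q)+r\cdot\dist(p,q)$ for all $\pi,i,p,q$.
\item[(M2)] For every plan $\pi$ and all nodes $q_1,\dots,q_k$ there is a random outcome in which the itinerary of each agent $i$ starts at $q_i$, also ends there if $r=2$, and has expected length exactly $L_i(\pi,q_i)$.
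\item[(M3)] For every $i$ there is a fixed nonempty set $\Pi_{-i}\subseteq\Pi$ of plans on which $L_i$ is identically zero.
\end{itemize}
Given reports $(p'_i,w'_i)$, let $\Phi$ and $\Phi_{-i}$ be the minima of $\sum_a w'_aL_a(\pi,p'_a)$ over $\Pi$ and over $\Pi_{-i}$. They will always be attained. The \emph{plan mechanism} picks a plan attaining $\Phi$, draws the outcome from (M2) with $q_i=p'_i$, and pays
\begin{equation}\label{eq:pay}
P_i=w'_i\cdot(\text{length of the itinerary of } i)+\Phi_{-i}-\Phi .
\end{equation}
This is Clarke's pivot rule, written so that an honest agent bears no risk, as in~\cite{DP}.

\begin{lemma}\label{lem:vcg}
Under (M1)--(M3), the plan mechanism is truthful in expectation and guarantees voluntary participation. Its expected energy under honest reports is $\Phi$.
\end{lemma}
\begin{proof}
Fix the reports of the others, which determine $\Phi_{-i}$. Let agent $i$ have type $(p,w)$ and report $(p',w')$, and let $\pi$ be the selected plan. By (M2), its expected travel distance is $L_i(\pi,p')+r\dist(p,p')$. By (M1) this is at least $L_i(\pi,p)$, with equality if $p'=p$. Hence its expected utility is at most
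\[
\Phi_{-i}-\Big(wL_i(\pi,p)+\sum_{a\ne i}w'_aL_a(\pi,p'_a)\Big).
\]
The honest report attains this bound, and it makes the mechanism select a plan that maximizes the bound. By~\eqref{eq:pay}, the utility of an honest agent is always $\Phi_{-i}-\Phi\ge0$. The last claim follows from (M2).
\end{proof}

An agent who really drives from $p$ to $p'$ before the bidding also travels an extra $r\dist(p,p')$. So the plan mechanism gives no incentive to relocate either.

\subparagraph{Collaboration of agents.}
Let $\res$ be the set of solutions in which each package is carried from source to target by one agent without intermediate drop-offs, and all agents return home.

\begin{theorem}[Theorem 8 in the arXiv version of \cite{STACS}]\label{thm:boc}
Every instance has a solution $\sigma\in\res$ with $\cost(\sigma)\le2\cdot\OPT$.
\end{theorem}

For packages $j,j'$, let $\delta(j,j')$ be the least distance between a node of $\{s_j,t_j\}$ and a node of $\{s_{j'},t_{j'}\}$. For a node $p$, let $\delta(p,j):=\min\{\dist(p,s_j),\dist(p,t_j)\}$. A function applied to a set denotes the sum over that set.

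\begin{definition}[Tree solution]
A \emph{tree solution} $\sigma$ consists of a partition of $J$ into possibly empty sets $X_1,\dots,X_k$ and, for each $i$, a tree $T_i$ on $\{p_i\}\cup X_i$. We set $d_i(\sigma):=2\delta(T_i)+2\ell(X_i)$.
\end{definition}

As in~\cite{STACS}, agent $i$ can deliver $X_i$ on a closed walk from $p_i$ of length exactly $d_i(\sigma)$. Expand each package of $T_i$ into an edge $s_jt_j$, attach the edges of $T_i$ to the endpoints that define $\delta$, and traverse the resulting tree depth-first along shortest paths of $G$. Every edge is used once in each direction, and package $j$ is carried on the traversal from $s_j$ to $t_j$.

\section{Approximation Mechanisms with Private Positions}

\subparagraph{Main algorithmic issue.}
An approximation algorithm usually loses a constant factor on the whole length of a tour. We first show that a truthful mechanism cannot afford such a loss on the legs that depend on the private position. We then construct a relaxation and a rounding algorithm that lose nothing on these legs.

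\subsection{Limits of the known approaches}\label{sec:limits}

\subparagraph{A first approach.}
One could try to keep the scheme of~\cite{BGP} and precompute the list of candidates without looking at the positions. Such a list has to be long.

\begin{fact}
For every $\alpha$ and every $k=m$ there are a graph and packages such that any fixed list of outcomes containing an $\alpha$-approximation for all types has at least $m!$ entries.
\end{fact}
\begin{proof}
Join the sources to a center by edges of length $1$, and attach $t_j$ to $s_j$ by an edge of length $\varepsilon<1/(\alpha m)$. Place one agent of weight $1$ on each source. An $\alpha$-approximation costs less than $1$, so each package is delivered by the agent placed on it. Different placements therefore need different outcomes.
\end{proof}

Alternatively, one could keep the algorithm and look for better payments. The next lemma, an instance of cyclic monotonicity~\cite{Rochet}, limits what payments can do.

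\begin{lemma}\label{lem:cycle}
Consider a mechanism that is truthful in expectation, and fix the reports of all agents but one. Let $D(p,w)$ be the expected travel distance of this agent when it honestly reports $(p,w)$. Then for all nodes $p,q$ and all weights $u<w$,
\[
D(p,w)\le D(q,u)+r\cdot\dist(p,q)\cdot\frac{w+u}{w-u}.
\]
\end{lemma}
\begin{proof}
Let $U(p,w)$ be the expected utility of the honest agent. Since lying about the weight does not pay,
\[
(w-u)D(p,w)\le U(p,u)-U(p,w)\quad\text{and}\quad U(q,u)-U(q,w)\le(w-u)D(q,u).
\]
For any itinerary, the travel distances from $p$ and from $q$ differ by at most $r\dist(p,q)$. Since lying about the position does not pay,
\[
U(p,u)\le U(q,u)+ru\dist(p,q)\quad\text{and}\quad U(q,w)\le U(p,w)+rw\dist(p,q).
\]
Add the four inequalities.
\end{proof}

\begin{theorem}\label{thm:rigid}
The following holds in both models.
\begin{enumerate}
\item[(a)] No payments make the algorithm $A^*$ of~\cite{BGP} truthful for private positions and weights.
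\item[(b)] If a mechanism is truthful in expectation and has ratio $\alpha$, then on instances with one package every honest agent $i$ travels at most $r\cdot\dist(p_i,s_1)+\alpha\ell_1$ in expectation.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Algorithm $A^*$ computes a minimum spanning forest for all agents, and one for each set of $k-1$ agents, and returns the cheapest resulting solution. For one package it thus hires the cheaper of the two nearest agents. Take the path $t_1,s_1,v_1,v_2,v_3,v_4$, where the edge $s_1v_1$ has length $10$ and the others have length $1$. Put agents of weight $1$ on $v_2$ and $v_3$. A third agent has $D(v_1,1)\ge11$, and $D(v_4,u)=0$ for all $u$. With $u\to0$, Lemma~\ref{lem:cycle} would give $11\le3r\le6$.

(b) If the agent has type $(s_1,u)$, then $\OPT\le u\ell_1$, so $D(s_1,u)\le\alpha\ell_1$. Apply Lemma~\ref{lem:cycle} with $q=s_1$ and $u\to0$.
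\end{proof}

Part (b) also excludes the direct use of~\cite{LS}, in which every agent's expected distance is $\beta>1$ times its distance in a fractional optimum. A distant agent that is much cheaper than all others would then travel about $\beta r\dist(p_i,s_1)$.

\subsection{A relaxation with unscaled outer legs}\label{sec:lp}

\subparagraph{Refining the approach.}
A \emph{fractional solution} $\pi=(x,y,z)$ consists of nonnegative numbers $y_{ij}$, $z_{ij}$ and $x_{ie}$, for all agents $i$, packages $j$, and unordered pairs $e$ of packages. Intuitively, $y_{ij}$ says that $i$ delivers $j$, while $z_{ij}$ counts the legs between the home of $i$ and package $j$, and $x_{ie}$ counts the moves along $e$. We require
\begin{align}
\textstyle\sum_i y_{ij}&=1 &&\text{for all } j\in J,\label{eq:cover}\\
z_i(S)+x_i(\partial S)&\ge2y_{ij} &&\text{for all } i \text{ and } j\in S\subseteq J,\label{eq:cut}
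\end{align}
where $\partial S$ is the set of pairs of packages with exactly one element in $S$. These constraints mention neither positions nor weights. The load of agent $i$ at position $p$ is
\begin{equation}\label{eq:load}
L_i(\pi,p):=\sum_j\delta(p,j)\,z_{ij}+2\sum_e\delta(e)\,x_{ie}+2\sum_j\ell_j\,y_{ij}.
\end{equation}
Since the first sum is not doubled,
\begin{equation}\label{eq:lip}
L_i(\pi,p)\le L_i(\pi,q)+z_i(J)\cdot\dist(p,q).
\end{equation}

\begin{fact}\label{fact:embed}
For every $\sigma\in\res$ there is a fractional solution $\pi$ with $z_i(J)\le2$ and $L_i(\pi,p_i)\le2d_i(\sigma)$ for all $i$. All variables of agents who deliver nothing in $\sigma$ are zero.
\end{fact}
\begin{proof}
Suppose that $i$ delivers $j_1,\dots,j_g$ in this order. Set $y_{ij}=1$ for these packages and $x_{ie}=1$ for consecutive pairs. Add $1$ to $z_{ij_1}$ and $1$ to $z_{ij_g}$. The cycle $p_i,j_1,\dots,j_g,p_i$ enters and leaves every $S\subseteq J$ that it meets, which gives~\eqref{eq:cut}. The terms $\delta$ and $\ell$ in~\eqref{eq:load} are bounded by the lengths of disjoint parts of the agent's tour.
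\end{proof}

\subsection{Growing moats}\label{sec:moats}

We use a version of the prize-collecting process of~\cite{GW} in which the root grows too. The input is a set $N$ of packages, a root $o$, symmetric lengths $c(u,v)\ge0$ on $N\cup\{o\}$, and budgets $b_j\in[0,\infty]$ for $j\in N$. We set $b_o=\infty$. The triangle inequality is not needed.

The process maintains a partition of $N\cup\{o\}$ into \emph{clusters}, initially singletons. Every set $S$ that becomes a cluster has a \emph{width} $\mu_S$, initially $0$. The \emph{radius} of $v$ is $\rho_v:=\sum_{S\ni v}\mu_S$. The \emph{surplus} of a current cluster $C$ is $b(C)-\sum_{S\subseteq C}\mu_S$, and $C$ is \emph{active} if its surplus is positive. Two steps alternate.
\begin{itemize}
\item \emph{Merging.} While there are $u,v$ in different clusters with $\rho_u+\rho_v=c(u,v)$, record the edge $uv$ and merge the two clusters. This takes no time.
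\item \emph{Growing.} Increase the widths of all active clusters at unit rate, until a merge is possible or one of them runs out of surplus.
\end{itemize}
Thus $\rho_u+\rho_v\le c(u,v)$ whenever $u$ and $v$ lie in different clusters, and the inequality is strict at the end of a merging step. The cluster of $o$ is always active, so $\rho_v(t)\le t=\rho_o(t)$ at every time $t$. After $O(m)$ steps one cluster remains, which we let grow forever. The recorded edges form a spanning tree $T$ in which every cluster induces a subtree.

A cluster is \emph{dormant} if it is inactive during some growing step. A package $j$ is \emph{safe} if it lies in no dormant cluster, or equivalently, if $\rho_j(t)=t$ for all $t$.

Whenever a \emph{rootless} cluster, one without $o$, grows, we charge the growth to its lowest-numbered package with unspent budget. Such a package exists because the surplus is the total unspent budget of the cluster. The total charge to $j$ is its \emph{share} $\eta_j$. Shares are finite, and
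\begin{equation}\label{eq:share}
\eta_j\le b_j,\qquad\text{with equality if $j$ is not safe.}
\end{equation}

\begin{lemma}\label{lem:dual}
Run the process with $N=J$, root $p_i$, lengths $\delta$ and any budgets. Then every fractional solution $\pi$ satisfies $\sum_j y_{ij}(2\ell_j+4\eta_j)\le L_i(\pi,p_i)$.
\end{lemma}
\begin{proof}
Let $S$ range over the rootless clusters. The width of $S$ is charged to members of $S$, so~\eqref{eq:cut} gives
\[
4\sum_jy_{ij}\eta_j\le4\sum_S\mu_S\max_{j\in S}y_{ij}\le2\sum_S\mu_S\big(z_i(S)+x_i(\partial S)\big).
\]
For a pair $e=uv$, the clusters with $e\in\partial S$ have total width at most the value of $\rho_u+\rho_v$ when $u$ and $v$ come together. This is at most $\delta(e)$.

Now let $j$ join the cluster of the root at time $t$. The rootless clusters containing $j$ have total width $\rho_j(t)$. We have $\rho_j(t)\le t$ and $\rho_j(t)+t\le\delta(p_i,j)$, so $\rho_j(t)\le\delta(p_i,j)/2$. The right-hand side above is therefore at most $\sum_j\delta(p_i,j)z_{ij}+2\sum_e\delta(e)x_{ie}$.
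\end{proof}

\begin{lemma}\label{lem:prune}
One can find in polynomial time a set $X\subseteq N$ containing all safe packages, and a tree $H$ on $X\cup\{o\}$, such that $c(H)\le2b(X)$.
\end{lemma}
\begin{proof}
Start with $H=T$. While exactly one edge of $H$ leaves some dormant cluster $C$, delete all vertices of $C$ from $H$. The result is a tree containing $o$ and all safe packages. Let $X$ be its set of packages.

The length of a recorded edge equals the total width of the clusters that it leaves. Consider a growing step, and contract the intersection of each current cluster with $H$. These intersections are subtrees, so we obtain a tree. Suppose its nodes are the cluster of $o$, together with $a$ active rootless clusters and $a'$ inactive ones. Its degrees sum to $2(a+a')$, and every inactive node has degree at least $2$ by the deletion rule. So the degrees of the active nodes, including that of $o$, sum to at most $2a$. Integrating over time,
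\[
c(H)\le2\sum_{S:\ o\notin S,\ S\cap X\ne\emptyset}\mu_S .
\]
Suppose that $j$ was deleted as a member of the dormant cluster $C$. Its budget was spent by the time $C$ became dormant, so $j$ was charged only for clusters $S\subseteq C$, and these do not meet $X$. Hence the whole sum was charged to $X$, and it is at most $b(X)$.
\end{proof}

The next lemma says that safe packages stay safe if budgets are cut down to shares and other packages are absorbed into the root.

\begin{lemma}\label{lem:mono}
Let $\eta$ be the shares of a run on $(N,c,b)$, and let $Q\subseteq N$. Consider a second run on $N\setminus Q$ with budgets $\eta$, the same lengths between packages, and root lengths $c'(o,j)=\min_{v\in Q\cup\{o\}}c(v,j)$. Every $j\in N\setminus Q$ that is safe in the first run is safe in the second.
\end{lemma}
\begin{proof}
Mark the second run by primes. Let $f_j(t)$ be the amount charged to $j$ after time $t$ in the first run. We show that at all times $t$,
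\begin{enumerate}
\item[(i)] $\rho'_j(t)\ge\rho_j(t)$ for all $j\in N\setminus Q$, and
\item[(ii)] every rootless cluster $C'$ of the second run has surplus at least $\sum_{j\in C'}f_j(t)$.
\end{enumerate}
The lemma follows from (i). Both statements hold initially and are preserved by merges. Suppose they hold at time $t$, after all merges at that time. We extend them to the next time at which a growing step ends in either run.

First, every rootless $C'$ is a union of current clusters of the first run. Indeed, let $uv$ be an edge recorded so far in the first run, with $u\in C'$. Then $\rho_u+\rho_v\ge c(u,v)$. If $v\in Q\cup\{o\}$, then $\rho'_u+\rho'_o\ge\rho_u+t\ge c(u,v)\ge c'(o,u)$. This would force $o\in C'$. So $v\in N\setminus Q$, and (i) gives $\rho'_u+\rho'_v\ge c(u,v)$, which forces $v\in C'$.

If one of the first-run clusters inside $C'$ is active, the sum in (ii) is positive, so $C'$ is active. Its surplus falls at rate $1$, while the sum falls at rate at least $1$. If none of them is active, their budgets are spent, so the sum is zero and their radii do not grow. In both cases (ii) is preserved, and so is (i) for the members of $C'$. The packages in the root cluster of the second run grow at the maximum rate, so (i) is preserved for them too.
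\end{proof}

\subsection{Rounding the relaxation}\label{sec:round}

Algorithm $\Atree$ makes two passes over the agents. The first goes from heavy to light and lowers a price $\xi_j$ for each package. The second goes from light to heavy and builds trees that these prices pay for.

\begin{algorithm}[ht]
\caption{$\Atree$}
\textbf{Input:} Graph, packages, positions $p_i$, weights $0<w_1\le\dots\le w_k$.\\
\textbf{Output:} A tree solution.
\begin{enumerate}
\item Set $\xi_j:=\infty$ for all $j$. For $i=k,k-1,\dots,1$:
  \begin{enumerate}
  \item Run the moat process on $J$ with root $p_i$, lengths $\delta$ and budgets $b_j=(\xi_j/w_i-2\ell_j)/4$. Let $\eta^i$ be the shares.
  \item Set $\xi_j:=w_i(2\ell_j+4\eta^i_j)$ for all $j$.
  \end{enumerate}
\item Set $Q:=\emptyset$, and let each $T_i$ consist of $p_i$ only. For $i=1,2,\dots,k$:
  \begin{enumerate}
  \item Run the moat process on $J\setminus Q$ with budgets $\eta^i$, lengths $\delta$ between packages, and root lengths $\min_{v\in Q\cup\{p_i\}}\delta(v,j)$. Obtain $X$ and $H$ from Lemma~\ref{lem:prune}.
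  \item For each edge $oj$ of $H$, take a $v$ attaining this minimum. Attach the branch of $H$ below $oj$ to the tree of $v$ by the edge $vj$. Set $Q:=Q\cup X$.
  \end{enumerate}
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:tree}
For any positions and nonnegative rational weights, one can compute in polynomial time a tree solution $\sigma$ such that every fractional solution $\pi$ satisfies
\[
\sum_iw_id_i(\sigma)\le\sum_iw_iL_i(\pi,p_i).
\]
\end{theorem}
\begin{proof}
If some weight is zero, give all packages to that agent. Otherwise sort the agents and run $\Atree$. In Step~1 the budgets are nonnegative, since $\xi_j\ge2w_{i+1}\ell_j\ge2w_i\ell_j$ before round $i<k$. Call $j$ \emph{$i$-safe} if it is safe in round $i$ of Step~1. By~\eqref{eq:share}, round $i$ does not increase $\xi_j$, and it leaves $\xi_j$ unchanged unless $j$ is $i$-safe. So the final prices satisfy
\begin{equation}\label{eq:price}
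\xi_j\le w_i(2\ell_j+4\eta^i_j),\qquad\text{with equality if $j$ is not $a$-safe for any $a<i$.}
\end{equation}

By Lemmas~\ref{lem:prune} and~\ref{lem:mono}, the set $Q$ contains all $i$-safe packages after round $i$ of Step~2. Every package is $k$-safe, because the budgets in that round are infinite. Hence all packages get assigned. Moreover, a package assigned in round $i$ is not $a$-safe for any $a<i$, so~\eqref{eq:price} is an equality for this $i$.

The branches built in round $i$ go to agents of weight at most $w_i$. By Lemma~\ref{lem:prune}, they add at most
\[
w_i\big(2c(H)+2\ell(X)\big)\le w_i\big(4\eta^i(X)+2\ell(X)\big)=\xi(X)
\]
to the cost. Summing over the rounds and using~\eqref{eq:cover}, \eqref{eq:price} and Lemma~\ref{lem:dual},
\[
\sum_iw_id_i(\sigma)\le\xi(J)=\sum_i\sum_jy_{ij}\xi_j\le\sum_iw_i\sum_jy_{ij}(2\ell_j+4\eta^i_j)\le\sum_iw_iL_i(\pi,p_i).
\]

There are $2k$ runs of $O(m)$ steps each. A step at most doubles the common denominator of the numbers involved, and passing to the next round only rescales by input weights. So all numbers have polynomial size.
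\end{proof}

Since Theorem~\ref{thm:tree} holds for all weights, the argument of Carr and Vempala~\cite{CV} turns it into a guarantee for each single agent. As usual, we assume that we can sample with given rational probabilities.

\begin{theorem}\label{thm:lottery}
Given a rational fractional solution $\pi$ and nodes $q_1,\dots,q_k$, one can sample in polynomial time an outcome in which the itinerary of each agent $i$ is a closed walk from $q_i$ of expected length exactly $L_i(\pi,q_i)$.
\end{theorem}
\begin{proof}
Let $L$ be the vector of these loads. Let $\mathcal D$ be the finite set of vectors $(d_i(\sigma))_i$ of tree solutions for the positions $q_i$. Consider the following system in $u\in\mathbb R^k$:
\[
u\ge0,\qquad u\cdot(d-L)\ge1\quad\text{for all }d\in\mathcal D .
\]
Every constraint has polynomial encoding length. For any rational $u\ge0$, Theorem~\ref{thm:tree} with weights $u$ finds a violated constraint. With this oracle, the ellipsoid method~\cite[Chapter~6]{GLS} produces in polynomial time a set $\mathcal D'\subseteq\mathcal D$, with the corresponding tree solutions, for which the system is already infeasible.

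Some convex combination of $\mathcal D'$ is at most $L$ in every coordinate. Otherwise a separating hyperplane would give $u\ge0$ with $u\cdot(d-L)>0$ for all $d\in\mathcal D'$, and a multiple of $u$ would be feasible. We find such a combination by linear programming and draw a tree solution from it.

Suppose the expected length for agent $i$ falls short of $L_i$ by $\Delta_i\ge0$. Take an edge at $q_i$, of length $\lambda$ say, and append back-and-forth traversals of it. Their number is $\Delta_i/(2\lambda)$, rounded up or down at random so as to preserve the expectation, and is written in binary.
\end{proof}

\subsection{A polynomial-time mechanism for round trips}\label{sec:mech}

\begin{theorem}\label{thm:main}
In the round-trip model with private positions and weights, there is a randomized polynomial-time mechanism that is truthful in expectation, guarantees voluntary participation, and has expected energy at most
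\[
2\cdot\min_{\sigma\in\res}\cost(\sigma)\le4\cdot\OPT .
\]
\end{theorem}
\begin{proof}
Let $\Pi$ consist of the fractional solutions with $z_i(J)\le2$ for all $i$, and let $\Pi_{-i}$ consist of those in which all variables of $i$ are zero. We may restrict both sets to rational points. Property (M1) follows from~\eqref{eq:lip}, and (M2) is Theorem~\ref{thm:lottery}. Since $k\ge2$, some other agent can deliver all packages, so Fact~\ref{fact:embed} gives (M3). Lemma~\ref{lem:vcg} now yields truthfulness and voluntary participation. Fact~\ref{fact:embed} and Theorem~\ref{thm:boc} give the bound on the expected energy $\Phi$.

The values $\Phi$ and $\Phi_{-i}$ are the optima of $k+1$ linear programs with nonnegative objectives. These can be solved in polynomial time, because the constraints~\eqref{eq:cut} are separated by minimum cut computations.
\end{proof}

Note that the lottery depends on the reported positions, and that a sampled tree may have many edges at its root. Neither harms truthfulness. A false position saves at most $2\dist(p,p')$ in load, and this is exactly the extra distance that the liar has to travel.

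\section{One-Way Trips and Replaceable Agents}\label{sec:oneway}

In the one-way model a liar travels only $\dist(p,p')$ extra, so the argument above needs $z_i(J)\le1$. By~\eqref{eq:cut}, an agent can then take at most half of any package. This is harmless if the agents of an optimal solution can be replaced at moderate cost. An irreplaceable agent needs different treatment: by Theorem~\ref{thm:rigid}(b), it cannot be sent to a distant single package and back. We send such an agent to an \emph{anchor} node and let it work from there.

\begin{definition}[Anchored plan]
An \emph{$h$-anchored plan} consists of a set $M$ of at most $h$ agents, a node $a_i$ for each $i\in M$, and a rational fractional solution $\pi$ with $z_i(J)\le1$ for all $i\notin M$. The load of agent $i$ at position $p$ is $\dist(p,a_i)+L_i(\pi,a_i)$ if $i\in M$, and $L_i(\pi,p)$ otherwise.
\end{definition}

\begin{theorem}\label{thm:oneway}
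Fix $h\ge1$. In the one-way model with private positions and weights, there is a randomized polynomial-time mechanism that is truthful in expectation and guarantees voluntary participation. Its expected energy is at most $2(\cost(\sigma)+\cost(\sigma'))$ for any two feasible solutions $\sigma,\sigma'$ such that at most $h$ agents move in both.
\end{theorem}
\begin{proof}
We use the plan mechanism over all $h$-anchored plans. Property (M1) with $r=1$ follows from the triangle inequality for $i\in M$, and from~\eqref{eq:lip} for $i\notin M$. For (M2), apply Theorem~\ref{thm:lottery} with $a_i$ in place of $q_i$ for $i\in M$, and start the itinerary of each such agent with a shortest path from $q_i$ to $a_i$. For (M3), take the plans in which $i\notin M$ and all variables of $i$ are zero. Such plans exist, since one other agent can be anchored and deliver everything. So Lemma~\ref{lem:vcg} applies. There are at most $(kn+1)^h$ choices of $M$ and the anchors, and each leaves a linear program as in Theorem~\ref{thm:main}.

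To bound $\Phi$, apply Theorem~\ref{thm:boc} to the instance containing only the agents that move in $\sigma$, and then apply Fact~\ref{fact:embed}. This gives a fractional solution $\pi$ that uses only these agents, with $z_i(J)\le2$ and $\sum_iw_iL_i(\pi,p_i)\le4\cost(\sigma)$. Obtain $\pi'$ from $\sigma'$ in the same way. Let $M$ be the set of agents that move in both solutions, and anchor each $i\in M$ at $a_i=p_i$. In $(\pi+\pi')/2$, every other agent has $z_i(J)\le1$. We have thus found an $h$-anchored plan of value at most $2(\cost(\sigma)+\cost(\sigma'))$.
\end{proof}

Taking $\sigma$ to be optimal gives the following.

\begin{corollary}
The mechanism of Theorem~\ref{thm:oneway} has ratio $4$ on instances with an optimal solution that uses at most $h$ agents, and in particular if $k\le h$. It has ratio $2+2\gamma$ on instances in which some solution of cost at most $\gamma\cdot\OPT$ shares at most $h$ agents with an optimal one.
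\end{corollary}

The mechanism does not need to know $\gamma$, and it is truthful in expectation on all instances.

\section{Conclusion and open questions}

When agents can lie about their positions, a mechanism has no room to scale up their approach to a distant package. For agents who return home, the loss from rounding can be confined to the inner parts of the tours. This gives ratio $4$ in polynomial time, with truthfulness in expectation.

The main question we leave open is whether a polynomial-time mechanism with the same incentive properties has constant ratio on all one-way instances, including those with many irreplaceable agents. For private positions, we also do not know whether randomization or idle travel can be avoided, and we have not bounded the total payment.

\end{document}
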